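\documentclass[12pt]{article}
\usepackage{a4wide,amsmath,amssymb}
\newtheorem{result}{Result}
\newcommand{\eqn}[1]{Eq.~(\ref{#1})}
\newcommand{\ep}{\varepsilon}
\newcommand{\twoB}{\mathcal{B}}
\newcommand{\Alg}{\mathcal{A}}
\newcommand{\Sum}{\mathcal{S}}
\newcommand{\Ord}{\mathcal{O}}
\newcommand{\half}{{\textstyle\frac12}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\sinc}{\operatorname{sinc}}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\begin{document}

\title{\bf Resummation of the loop expansion\\ for the Lego discrepancy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For $N$ random points in $M$ bins of comparable size, the moment generating
function $G(z)$ of the Lego discrepancy, or $\chi^2$-statistic, has a loop
expansion in $M/N$. We prove that this expansion is Borel summable, uniformly
in $M$, for all real $z<0$ other than $z_*\approx-0.389$. If $z_*<z<0$ and $M/N$
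is small, the resummed diagrams give $G(z)$ with a relative error that is
exponentially small in $N$. If $z<z_*$, they miss an oscillating instanton term,
whose leading order we calculate. For equal bins we find the large-order
behavior: the expansion diverges for every $z<0$, and is not Borel summable at
$z_*$. For sufficiently small negative $z$ and large $N$, the resummation is
valid for every quadratic discrepancy with a bounded two-point function.
\end{abstract}

\section{Introduction}
A quadratic discrepancy measures how far a set of $N$ points is from being
uniform. To judge its value for a given set, one needs its distribution for
random points. Van Hameren, Kleiss and Papadopoulos \cite{hak1,hak3} wrote the
moment generating function $G(z)$ of this distribution as a path integral, and
derived Feynman rules for its $1/N$ expansion. The Lego discrepancy is the
$\chi^2$-statistic with $M$ bins. For this case, van Hameren and Kleiss
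\cite{lego} let $M$ grow with $N$. They found that the dominant diagrams form a
series in $M/N$, ordered by the number of boson loops, and evaluated it up to
three loops.

Gaussian and Poisson limits like those of \cite{lego} are known rigorously (see
\cite{holst,rw}), but they only probe $z\to0$. The loop expansion aims at more.
At fixed $z<0$, $G(z)$ is exponentially small in $M$, and is dominated by point
sets that are much more uniform than typical ones. At fixed $M/N$, each order
contributes an amount proportional to $M$ to $\log G$, so that all orders are
needed even for the exponential rate. The question is therefore whether the
diagrams can be summed, and whether their sum is $G$. There is reason for doubt,
because the path integral has instantons \cite{hak1}.

In this paper we answer this question for real $z<0$, small $M/N$ and bins of
comparable size. There is a critical value $z_*\approx-0.389$, which does not
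depend on the bin sizes. For $z_*<z<0$, Borel summation gives the rate exactly,
and gives $G$ itself up to a relative error $e^{-cN}$. For $z<z_*$ the series is
still Borel summable, but a pair of complex instantons has to be added to its
sum. For equal bins, the same instantons make the series diverge for every $z<0$,
and destroy its summability at $z_*$. We also prove the resummation formula for
all quadratic discrepancies with a bounded two-point function, in an explicit
range of small negative $z$.

The closest rigorous work that we know is in graph enumeration. For equal bins,
the loop expansion is a multigraph version of Wright's expansion for $2$-connected
graphs \cite{wright}. Flajolet, Salvy and Schaeffer \cite{fss} obtained the
corresponding series for connected graphs as the asymptotic expansion of what is
essentially our one-bin integral. We are not aware of earlier results on the
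summability of the loop expansion, or on the threshold $z_*$. Several of our
tools are standard. The idea of proving Borel summability with a tree formula
\cite{bk,ar} comes from constructive field theory \cite{riv}, and was applied to
the $1/N$ expansion of quartic vector models in \cite{fgpv}. Weighted convolution
algebras are used as in \cite{costin}. Large orders are related to neighboring
saddle points as in \cite{bw,bh}.

\section{Quadratic discrepancies and the generating function}
Let $x_1,\ldots,x_N$ be independent points in a region with probability measure
$dx$. A two-point function is a bounded measurable real function $\twoB(x,y)$,
which integrates to zero in each variable, and for which all matrices
$(\twoB(x_k,x_l))$ are symmetric and positive semidefinite. We put
\begin{equation}
 D_N=\frac1N\sum_{k,l=1}^N\twoB(x_k,x_l)\;,\qquad
 G(z)=\mathsf{E}\big[e^{zD_N}\big]\;.
\end{equation}
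We consider two cases. In the {\em general case}, $M\geq1$ and $\kappa>0$ are any
numbers with
\begin{equation}
 \twoB(x,x)\leq M\;,\qquad\int|\twoB(x,y)|\,dy\leq\kappa\qquad\textrm{for all }x\;.
\label{general}
\end{equation}
In the {\em Lego case}, the region consists of $M$ bins with measures $w_n$, and
$\twoB(x,y)=\delta_{n,m}/w_n-1$ for $x$ in bin $n$ and $y$ in bin $m$. Then $D_N$
is the $\chi^2$-statistic. Following \cite{lego}, we assume that
\begin{equation}
 0<v_-\leq Mw_n\leq v_+<\infty
\label{bins}
\end{equation}
with fixed $v_\pm$, and write $M_p=\sum_nw_n^{1-p}$. In both cases,
\begin{equation}
 \beta=-2z>0\;,\qquad\ep=M/N\;.
\end{equation}
The sign of $z$ matters. For $z>0$, the event that all points fall in the first
bin gives $\log G\geq zN(1/w_1-1)+N\log w_1$, which is of order $M^2$ at fixed
$\ep$.

As usual, we first make the number of points a Poisson variable:
\begin{equation}
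 \Xi(\theta)=\sum_{m\geq0}\frac{e^{-N}N^m}{m!}\,e^{\theta(m-N)}
 \int\exp\Big(-\frac{\beta}{2N}\Big[\sum_{k,l=1}^m\twoB(x_k,x_l)
 +\lambda(m-N)^2\Big]\Big)\,d^mx\;.
\label{Xi}
\end{equation}
For every $\lambda\geq0$ we have
\begin{equation}
 G(z)=\frac{N!\,e^N}{N^N}\,\frac1{2\pi i}\int_{-i\pi}^{i\pi}\Xi(\theta)\,d\theta\;.
\label{extract}
\end{equation}
We take $\lambda=0$ in the general case. In the Lego case we take $\lambda=1$,
for which the bins decouple:
\begin{equation}
 \Xi(\theta)=\prod_{n=1}^M\Phi(Nw_n,\theta)\;,\qquad
 \Phi(\mu,\theta)=\sum_{k\geq0}\frac{e^{-\mu}\mu^k}{k!}\,
 e^{\theta(k-\mu)-\beta(k-\mu)^2/2\mu}\;.
\label{Phi}
\end{equation}

\section{Series and notation}
Constants, including those in the $\Ord$-symbol, depend only on $\beta$ and
$\kappa$ in the general case, and only on $\beta$ and $v_\pm$ in the Lego case.
The positive constants $c$ and $C$ may change from line to line. Square roots of
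numbers are principal unless stated otherwise, and $\sinc y=(\sin y)/y$.

Let $\Omega_d$ be the set of complex numbers at distance less than $d$ from
$[0,\infty)$. It is convex, and $|\im\sqrt s|^2<d$ on it. A formal series
$\tilde g=\sum_kg_k\ep^k$ is {\em Borel summable} if its Borel transform
$B_g(s)=\sum_kg_ks^k/k!$ converges near $0$ and extends holomorphically to some
$\Omega_d$, with $|B_g(s)|\leq Ce^{\gamma|s|}$ \cite{sokal}. Its sum is
\begin{equation}
 \Sum\tilde g(\ep)=\frac1\ep\int_0^\infty e^{-s/\ep}B_g(s)\,ds\;,\qquad
 0<\ep<1/\gamma\;,
\end{equation}
and has $\tilde g$ as its asymptotic expansion. Summability is {\em uniform} in a
family if $d$, $\gamma$ and $C$ can be kept fixed.

For non-linear operations we use the space $\Alg$ of series for which $B_g$ is
holomorphic on $\Omega_d$ and
\begin{equation}
 \|\tilde g\|=|g_0|+\sup_{s\in\Omega_d}\int_{[0,s]}e^{-\gamma|t|}\,|B_g'(t)|\,|dt|
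\end{equation}
is finite. We have $B_{gh}'=g_0B_h'+h_0B_g'+B_g'*B_h'$, with convolution along
segments, so this norm is submultiplicative. In polar coordinates it bounds the
local area integrals of $|B_g'|$, so convergence in norm implies locally uniform
convergence of $B_g$. Hence $\Alg$ is a Banach algebra, and each coefficient $g_k$
is continuous on it. We will use three immediate properties.
\begin{itemize}
\item $|B_g(s)|\leq\|\tilde g\|e^{\gamma|s|}$, so bounded subsets of $\Alg$ are
uniformly Borel summable.
\item For $\ep<1/\gamma$, the map $\tilde g\mapsto\Sum\tilde g(\ep)$ is linear and
multiplicative, and has norm one.
\item Norms decrease with $\gamma$, and $\|\ep\|\leq1/\gamma$. If $|B_g|\leq C$ on
$\Omega_{2d}$, then $\|\tilde g-g_0\|\leq C/(d\gamma)$.
\end{itemize}

\section{The loop expansion}
For small $\ep$, the function $\Xi$ will be shown to have the following two
properties.
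\begin{itemize}
\item[(P1)] On a fixed disc $|\theta|<3\delta$ we have
$\Xi=\exp(N[\sigma+\ep\ell])$ with holomorphic $\sigma$ and $\ell$. The function
$\sigma$ depends only on $\beta$, with $\sigma(0)=\sigma'(0)=0$ and
$\sigma''(0)>0$. The function $\ell$ is bounded by a constant, and has a uniform
asymptotic expansion $\tilde\ell=\sum_k\ell_k(\theta)\ep^k$, in which each
$\ell_k$ is bounded and independent of $N$.
\item[(P2)] For each $\delta'>0$ there is a $c>0$ such that
$|\Xi(it)|\leq e^{-cN}$ for $\delta'\leq|t|\leq\pi$ and small $\ep$.
\end{itemize}
We take $\delta$ so small that $2\sigma$ has a holomorphic square root $\chi_0$
with $\re\chi_0'>0$ on $|\theta|\leq3\delta$. The saddle point expansion of
\eqn{extract} is expressed in terms of
\begin{align}
 f[\ell]&=\frac1{2\pi i}\int_0^1dt\oint\ell\,
 \frac{\sigma''+t\ep\ell''}{\sigma'+t\ep\ell'}\,d\theta\;,\label{fdef}\\
 a_j[\ell]&=\frac{(-1)^j(2j-1)!!}{2\pi i}\oint\frac{d\theta}{\chi^{2j+1}}\;,\qquad
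 \chi=\chi_0\Big(1+\ep\,\frac{\ell-f[\ell]}{\sigma}\Big)^{1/2}\;,\label{adef}
\end{align}
where the contour is $|\theta|=2\delta$. By Rouch\'e's theorem, $\sigma+t\ep\ell$
has exactly one critical point inside the contour. The $t$-derivative of its
critical value is the value of $\ep\ell$ at that point. Therefore $\ep f[\ell]$ is
the critical value of $\sigma+\ep\ell$.

Inserting $\tilde\ell$ gives the formal series
\begin{equation}
 \tilde f=f[\tilde\ell]=\sum_{k\geq0}f_k\,\ep^k\;,\qquad\tilde a_j=a_j[\tilde\ell]\;.
\end{equation}
We call $\tilde f$ the {\em loop expansion}. It follows from \eqn{saddle} below
that, in the $1/N$ expansion of $\log G$ at fixed $\twoB$, the coefficient of
$N^{-k}$ is $M^{k+1}f_k+\Ord(M^k)$ for each $k$. So $f_k$ is the leading
contribution with $k+1$ boson loops that is considered in \cite{lego}, and the
$\tilde a_j$ contain the subleading ones.

\subsection{The one-bin integral}
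\label{secOne}
We verify (P1) and (P2) in the Lego case, for all $\beta>0$. Put $\hbar=\beta/\mu$.
Writing the Gaussian factor in \eqn{Phi} as a Fourier integral gives
\begin{equation}
 \Phi(\mu,\theta)=\frac1{i\sqrt{2\pi\hbar}}\int_{-i\infty}^{i\infty}
 \exp\Big(\mu\Big[\frac{(w-\theta)^2}{2\beta}+e^w-1-w\Big]\Big)\,dw\;.
\end{equation}
For $\delta'\leq|t|\leq\pi$ and all real $y$ we have
$y^2/4\beta+1-\cos(t+y)\geq c$. Hence $|\Phi(\mu,it)|\leq\sqrt2\,e^{-c\mu}$, and
(P2) follows.

For small $\theta$, let $b=b(\theta)$ be the solution near $\beta$ of
$\log(b/\beta)+b-\beta=\theta$. The shift $w=\log(b/\beta)+u$ gives
$\Phi=e^{\mu\sigma}Z(b,\hbar)$, where
\begin{gather}
 Z(b,\hbar)=\frac1{i\sqrt{2\pi\hbar}}\int_{-i\infty}^{i\infty}e^{S_b(u)/\hbar}\,du\;,
 \qquad S_b(u)=\half u^2+b(e^u-1-u)\;,\label{Z}\\
 \sigma=\frac{(b-\beta)^2}{2\beta}+\frac b\beta-1-\log\frac b\beta\;.
\end{gather}
Notice that $b'=b/(1+b)$, $\sigma'=b/\beta-1$ and $\sigma''(0)=1/(1+\beta)$.
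If $|b-\beta|\leq\half$, then $\re S_b(iy)\leq-y^2/4$ and $|S_b(iy)|\leq Cy^2$.
Laplace's method therefore gives an asymptotic series
$\tilde Z=(1+b)^{-1/2}+\ldots$ in powers of $\hbar$. It is uniform in such $b$, and
in a narrow sector around $\hbar>0$. This proves (P1), with
\begin{equation}
 \ell(\theta)=\frac1M\sum_{n=1}^M\log Z\Big(b(\theta),\frac{\beta\ep}{Mw_n}\Big)\;,
 \qquad\ell_0=-\half\log(1+b)\;.
\label{ell}
\end{equation}
The $f_k$ are thus polynomials in the ratios $M_p/M^p$. With $\eta=2z/(1-2z)$, the
first two are
\begin{equation}
 f_0=-\half\log(1-2z)\;,\qquad
 f_1=\Big(\frac{M_2}{M^2}-1\Big)\frac{\eta^2}8
 +\Big(\frac{5M_2}{24M^2}-\frac18\Big)\eta^3\;,
\end{equation}
in agreement with \cite{lego}.

\subsection{A recursion for equal bins}
For equal bins, put $\mu=1/\ep$ and $P(t,\hbar)=\log\sum_ke^{tk-\hbar k^2/2}/k!$.
Then $f=f[\ell]$ is the critical value with respect to $t$ of
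$P-\mu t+\mu\log\mu-\mu+\half\hbar\mu^2$. The identity
$-2P_\hbar=P_{tt}+P_t^2$ turns into $-2f_\hbar=(1/\mu+\hbar-f_{\mu\mu})^{-1}$.
The expansions above are uniform on complex neighborhoods, so they may be
differentiated. With $\Delta=\eta(1+\eta)\partial_\eta$ we get
\begin{equation}
 2(1+\eta)\,\partial_\eta\tilde f=
 \Big[1-(1+\eta)\sum_{k\geq0}\ep^{k+1}(\Delta-k)(\Delta-k-1)f_k\Big]^{-1}\;.
\end{equation}
Each $\ell_k$, and hence each $f_k$, vanishes at $\eta=0$, so this determines all
orders:
\begin{equation}
 f_1=\frac{\eta^3}{12}\;,\quad
 f_2=\frac{\eta^4}{48}+\frac{\eta^5}{8}+\frac{5\eta^6}{48}\;,\quad
 f_3=\frac{\eta^5}{240}+\frac{5\eta^6}{48}+\frac{23\eta^7}{48}
 +\frac{11\eta^8}{16}+\frac{11\eta^9}{36}\;.
\end{equation}
The polynomial $f_2$ is the three-loop result of \cite{lego}.

\section{Various regimes}
We state the results here and derive them in the next section. We say that
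{\em the resummation is exact} if $\tilde f$ and each $\tilde a_j$ are uniformly
Borel summable, with common $d$ and $\gamma$, and if there are constants
$c,\ep_0>0$ such that
\begin{equation}
 G(z)=\frac{N!\,e^N}{N^N\sqrt{2\pi N}}\;e^{M\Sum\tilde f(\ep)}
 \bigg[\sum_{0\leq j\leq cN}\frac{\Sum\tilde a_j(\ep)}{N^j}+\Ord(e^{-cN})\bigg]
\label{exact}
\end{equation}
whenever $\ep=M/N\leq\ep_0$, the bracket lying between two positive constants.
In particular,
\begin{equation}
 \log G(z)=M\,\Sum\tilde f(\ep)+\Ord(1)\;.
\label{rate}
\end{equation}
The error in \eqn{exact} is exponentially small in the total number of points.
This is much stronger than an error that is exponentially small in the number of
points per bin.

\begin{result}
For all quadratic discrepancies that satisfy \eqn{general}, the resummation is
exact if $0<\beta<1/(e\kappa)$.
\end{result}

For the Lego discrepancy we can treat all $\beta>0$. Let $y_*=4.4934\ldots$ be the
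first positive solution of $\tan y=y$, and define $\beta_*=-2z_*$ by
\begin{equation}
 \beta_*\,e^{1+\beta_*}=\sqrt{1+y_*^2}\;,\qquad\beta_*=0.7779\ldots\;.
\end{equation}
In Appendix A we show that, for $b>0$, the equation $S_b'(u)=u+b(e^u-1)=0$ has
exactly one solution $u_1(b)$ with $\pi<\im u<2\pi$. This is the {\em instanton}.
We put
\begin{equation}
 A(b)=-S_b(u_1)=(1+b)u_1-\half u_1^2\;,\quad
 \Lambda=\frac{A(\beta)}{\beta}\;,\quad
 \omega=\frac{u_1(\beta)}{1+\beta}\;,\quad
 K=\frac{e^{-\omega/2}}{\sqrt{1-\omega}}\;.
\end{equation}
The number $\Lambda$ is real only for $\beta=\beta_*$, and $\re\Lambda>0$ for
$\beta\geq\beta_*$.

\begin{result}
Consider the Lego discrepancy with bins that satisfy \eqn{bins}.
\begin{itemize}
\item[(a)] If $0<\beta<\beta_*$, the resummation is exact.
\item[(b)] If $\beta>\beta_*$, then $\tilde f$ is still uniformly Borel summable,
but for $\ep\leq\ep_0$
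\begin{equation}
 \log G(z)=M\,\Sum\tilde f(\ep)
 +2\re\sum_{n=1}^M\frac{e^{-w_n(\Lambda N+\omega M/2)}}{\sqrt{1-\omega}}
 +\Ord\Big(1+\ep\sum_{n=1}^Me^{-w_nN\re\Lambda}\Big)\;.
\label{miss}
\end{equation}
\end{itemize}
\end{result}

\begin{result}
For equal bins and every $\beta>0$,
\begin{equation}
 f_k=\frac{(k-1)!}{\pi\,|\Lambda|^k}
 \Big[\im\big(Ke^{-ik\arg\Lambda}\big)+\Ord(1/k)\Big]\qquad(k\to\infty)\;.
\label{large}
\end{equation}
The loop expansion diverges for every $\ep\neq0$, and its Borel transform has
radius of convergence $|\Lambda|$. For $\beta=\beta_*$ it is not Borel summable.
\end{result}

To see that the threshold is sharp, take equal bins and let $M\to\infty$ with
$M/N\to\ep\in(0,\ep_0)$. For $\beta<\beta_*$, the limit of $M^{-1}\log G$ is
$\Sum\tilde f(\ep)$. For $\beta>\beta_*$ it is
\begin{equation}
 \Sum\tilde f(\ep)+2\re\big(Ke^{-\Lambda/\ep}\big)+\Ord\big(\ep\,e^{-\re\Lambda/\ep}\big)\;,
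\end{equation}
and the correction takes both signs infinitely often as $\ep\to0$. For equal bins
we thus have the following phase diagram.
\begin{center}
\begin{tabular}{l|ccc}
 & $z<z_*$ & $z=z_*$ & $z_*<z<0$\\\hline
 loop expansion converges & no & no & no\\
 loop expansion is Borel summable & yes & no & yes\\
 Borel sum is the function $\lim M^{-1}\log G$ & no & -- & yes
\end{tabular}
\end{center}
At one-loop order, the weight $e^{zD_N}$ selects point sets with
$D_N=M/(1+\beta)$. The threshold therefore corresponds to a discrepancy of about
$56\%$ of its expected value.

\section{Derivation of the various regimes}

\subsection{The integral over $\bs\theta$}
\label{secTheta}
We first show that (P1) and (P2) imply, for small $\ep$,
\begin{equation}
 G(z)=\frac{N!\,e^N}{N^N\sqrt{2\pi N}}\;e^{Mf[\ell]}
 \bigg[\sum_{0\leq j\leq cN}\frac{a_j[\ell]}{N^j}+\Ord(e^{-cN})\bigg]\;.
\label{saddle}
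\end{equation}
Notice that $N\geq1/\ep$ is large. Put $\psi=\sigma+\ep\ell$. By Rouch\'e's theorem,
$\chi^2=2(\psi-\ep f[\ell])$ has two zeros in $|\theta|<2\delta$, and both are at
the critical point. So $\chi$ extends holomorphically to this disc, and
$\chi=\chi_0+\Ord(\ep)$ there by the maximum principle. It follows that $\chi$ has
a bounded inverse $\Theta=\chi_0^{-1}+\Ord(\ep)$ on a fixed disc $|\chi|<3r$.

Take $r$ small, and put $\delta'=r/\sqrt{\sigma''(0)}$. Then
$\Theta(\pm ir)=\pm i\delta'+\Ord(r^2+\ep)$. For small $\ep$ we have
$\re\psi\leq-r^2/4$ on the segments from $\pm i\delta'$ to $\Theta(\pm ir)$.
Together with (P2), this gives
\begin{equation}
 \frac1{2\pi i}\int_{-i\pi}^{i\pi}\Xi\,d\theta
 =\frac{e^{Mf[\ell]}}{2\pi}\int_{-r}^re^{-Nt^2/2}\,\Theta'(it)\,dt+\Ord(e^{-cN})\;.
\end{equation}
Since $Mf[\ell]=\Ord(\ep N)$, the error remains exponentially small after division
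by $e^{Mf[\ell]}/\sqrt N$.

The function $\Theta'$ is bounded on $|\chi|\leq2r$. Hence $\Theta'(it)$, put equal
to zero for $|t|>r$, differs from its Taylor polynomial of degree $2m-1$ by at
most $C(|t|/r)^{2m}$ on the whole real line. The Taylor coefficient of $\Theta'$
of order $2j$ is $\frac1{2\pi i}\oint\chi^{-2j-1}d\theta$. Gaussian integration
now gives the terms $j<m$ of \eqn{saddle}, with an error of at most
$C(2m/Nr^2)^m$. The choice $m=\lfloor cN\rfloor+1$ with small $c$ proves
\eqn{saddle}. Because $|a_j[\ell]|\leq C^{j+1}j!$, the bracket is
$\sigma''(0)^{-1/2}+\Ord(\ep)$.

Now suppose that $\theta\mapsto\tilde\ell(\theta)$ is a holomorphic map from
$|\theta|<3\delta$ to $\Alg$, bounded by a constant. By increasing $\gamma$, we make
the norms of $\ep\tilde\ell$ and $\ep\tilde\ell'$ on the contour as small as we
like. The quotient in \eqn{fdef} is then given by a geometric series in $\Alg$, so
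that $\|\tilde f\|\leq C$. The root in \eqn{adef} is likewise given by a binomial
series, so that $\|\tilde a_j\|\leq C^{j+1}j!$. Summation is continuous and
multiplicative, and therefore
\begin{equation}
 \Sum\tilde f=f[\Sum\tilde\ell]\;,\qquad\Sum\tilde a_j=a_j[\Sum\tilde\ell]\;.
\label{commute}
\end{equation}
Comparing with \eqn{saddle}, we arrive at the following criterion:
\begin{equation}
 \textsl{if $\tilde\ell$ is such a map and $\Sum\tilde\ell=\ell$, then the
 resummation is exact.}
\label{criterion}
\end{equation}

\subsection{General discrepancies}
We use the tree formula \cite{bk,ar}. For real numbers $V_{kl}$,
$1\leq k<l\leq m$, it states that
\begin{equation}
 \sum_{H}\prod_{kl\in H}(e^{-V_{kl}}-1)
 =\sum_T\prod_{kl\in T}(-V_{kl})\int_{[0,1]^T}dt\;
 \exp\Big(-\sum_{k<l}t_{kl}V_{kl}\Big)\;.
\end{equation}
Here $H$ runs over the connected graphs and $T$ over the trees on
$\{1,\ldots,m\}$, and $t_{kl}$ is the smallest edge variable on the path in $T$
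from $k$ to $l$. With $t_{kk}=1$, the matrix $(t_{kl})$ is positive semidefinite.

We apply this to the Mayer expansion of \eqn{Xi}, with
$V_{kl}=\beta\twoB(x_k,x_l)/N$. The result is $\Xi=e^{N\psi}$, with
\begin{gather}
 \psi=-1-\theta+\sum_{m\geq1}\frac{(-\beta)^{m-1}e^{m\theta}}{m!}
 \sum_T\int d^mx\prod_{kl\in T}\twoB(x_k,x_l)\int_{[0,1]^T}dt\;e^{-\ep Q}\;,
 \label{trees}\\
 Q=\frac{\beta}{2M}\sum_{k,l=1}^mt_{kl}\,\twoB(x_k,x_l)\;.
\end{gather}
The entrywise product of positive semidefinite matrices is positive semidefinite,
and $|\twoB|\leq M$. Hence $0\leq Q\leq\beta m^2/2$. There are $m^{m-2}$ trees, and
the integral for each of them is at most $\kappa^{m-1}$ in absolute value. So the
$m$-th term is $\Ord((\beta\kappa e^{1+\re\theta})^m)$. If $e\beta\kappa<1$, the
series converges geometrically on a strip $|\re\theta|<3\delta$. The identity
$\Xi=e^{N\psi}$, at first one of power series in $e^\theta$, is then valid on this
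strip.

At $\ep=0$ all terms with $m\geq2$ vanish, as one sees by integrating over a leaf
of the tree. Thus $\sigma=e^\theta-1-\theta$. Since $|e^{-\ep Q}-1|\leq\ep\beta m^2/2$,
the function $\ell=(\psi-\sigma)/\ep$ is bounded on the strip. This gives (P2).

The function $e^{-\ep Q}$ is the Borel sum of its Taylor series, whose Borel
transform is the Bessel function $J_0(2\sqrt{sQ})$. We have
\begin{equation}
 |J_0(2\sqrt{sQ})|\leq e^{2\sqrt Q\,|\im\sqrt s|}\leq e^{m\sqrt{6\beta d}}\;,
 \qquad s\in\Omega_{3d}\;.
\end{equation}
For small $d$, the series (\ref{trees}) still converges geometrically after this
replacement. So $\psi$ is the sum of a series whose Borel transform $B_\psi$ is
bounded and jointly holomorphic, for $s\in\Omega_{3d}$ and $\theta$ in the strip.
The same then holds for $\ell$, with $B_\ell=B_\psi'$ on $\Omega_{2d}$. This gives
(P1) and the conditions of (\ref{criterion}), and proves Result 1.

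\subsection{The path of steepest descent}
\label{secPath}
We return to the Lego case. For real $b>0$, write $u=x+iy$ and $p=b-x$. Then
\begin{equation}
 \im S_b(u)=y\,e^{-p}\big(be^b\sinc y-pe^p\big)\;,
\end{equation}
so that $S_b$ is real on the set
\begin{equation}
 pe^p=be^b\sinc y\;.
\label{curve}
\end{equation}
On this set, $\im S_b'(u)=y(1+p)$. The minimum of $pe^p$ is $-1/e$, at $p=-1$. The
minimum of $\sinc y$ is $\cos y_*=-(1+y_*^2)^{-1/2}$, at $y=\pm y_*$. The two sides
of \eqn{curve} therefore have the same minimum precisely if $b=\beta_*$. Let
$\Gamma$ be the component of (\ref{curve}) through $u=0$, oriented upward there.

If $b<\beta_*$, then \eqn{curve} has a unique solution $p>-1$ for every real $y$,
and this solution is bounded. So $\Gamma$ is a graph over the whole imaginary axis,
at bounded distance from it.

If $b>\beta_*$, the right-hand side first reaches $-1/e$ at a point
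$y_0\in(\pi,y_*)$. The upper half of $\Gamma$ follows the solution $p>-1$ up to
$y_0$. It then follows the solution $p<-1$ while $y$ decreases to $\pi$, and runs
off to $+\infty+i\pi$. The turning point is not critical, because
$\sinc'y_0\neq0$. The lower half is the mirror image.

In both cases, $0$ is the only critical point on $\Gamma$, and $S_b$ decreases from
$0$ to $-\infty$ on each half. Let $u(\tau)$ be the solution of
\begin{equation}
 S_b(u(\tau))=-\half\tau^2\;,\qquad u(\tau)=i\tau/\sqrt{1+b}+\Ord(\tau^2)\;,
\label{utau}
\end{equation}
and put $q=u'(\tau)/i$. For real $\tau$, $u(\tau)$ parametrizes $\Gamma$. We claim
that, for $\beta\neq\beta_*$, there is a $d'>0$ such that
\begin{equation}
 \textsl{$q$ is holomorphic and bounded for $|\im\tau|<d'$ and $|b-\beta|<d'$.}
\label{strip}
\end{equation}
Near a compact interval of real $\tau$, this follows from the implicit function
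theorem. For real $\tau_0$ of large modulus, let $u_0=u(\tau_0)$ at $b=\beta$, and
put $m=|S_\beta'(u_0)|$. If $\beta<\beta_*$, then $m$ and $|u_0|$ are of order
$|\tau_0|$, and $e^{u_0}$ is bounded. If $\beta>\beta_*$, then $m$ and $|e^{u_0}|$
are of order $\tau_0^2$. In both cases, $(S_b(u)+\half\tau^2)/m$ is bounded by a
constant on the unit polydisc around $(u_0,\tau_0,\beta)$. It vanishes at the
center, where its $u$-derivative has modulus one. Hence \eqn{utau} has a solution
with $|u-u_0|<1$ on a polydisc around $(\tau_0,\beta)$ whose radius does not depend
on $\tau_0$. These solutions agree on overlaps, because they do so near real $\tau$
and $b=\beta$. Cauchy's estimate now gives (\ref{strip}).

If $q=\sum_kq_k\tau^k$, then $\tilde Z=\sum_k(2k-1)!!\,q_{2k}\hbar^k$. Its Borel
transform with respect to $\hbar$ is
\begin{equation}
 B_Z(s)=\frac1{2\pi}\int_0^{2\pi}q\big(\sqrt{2s}\cos\varphi\big)\,d\varphi\;.
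\end{equation}
By (\ref{strip}), this is bounded and jointly holomorphic for $s$ in some
$\Omega_d$ and $b$ near $\beta$. Going from polar to Cartesian coordinates, we find
the sum
\begin{equation}
 Z_\Gamma(b,\hbar)=\frac1{\sqrt{2\pi\hbar}}\int_{-\infty}^\infty
 e^{-\tau^2/2\hbar}q(\tau)\,d\tau\;.
\end{equation}
For real $b$, this is the integral (\ref{Z}) taken along $\Gamma$.

The substitution $\hbar=\beta\ep/(Mw_n)$ replaces $s$ by $\beta s/(Mw_n)$. By
\eqn{bins}, one value of $d$ serves for all bins. For large $\gamma$, each of the
series $\sqrt{1+b}\,\tilde Z-1$ has norm at most $\half$, so the logarithms in
\eqn{ell} can be taken in $\Alg$. Thus, for $\beta\neq\beta_*$, $\tilde\ell$ is a
bounded holomorphic map to $\Alg$, and
\begin{equation}
 \Sum\tilde\ell(\theta)=\frac1M\sum_{n=1}^M
 \log Z_\Gamma\Big(b(\theta),\frac{\beta\ep}{Mw_n}\Big)\;.
\label{Sell}
\end{equation}
By Section \ref{secTheta}, $\tilde f$ and the $\tilde a_j$ are uniformly Borel
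summable.

\subsection{$\bs{\beta<\beta_*}$}
For $0<b<\beta_*$, the path $\Gamma$ lies in a vertical strip, in which
$\re S_b=-y^2/2+\Ord(1)$. The imaginary axis can therefore be deformed into
$\Gamma$, and $Z=Z_\Gamma$. By analytic continuation, this also holds for complex
$b$ near $\beta$. Hence $\Sum\tilde\ell=\ell$, and (\ref{criterion}) gives
Result 2(a).

\subsection{$\bs{\beta>\beta_*}$}
Let $b>\beta_*$ and write $u_1=x_1+iy_1$. By Appendix A, $y_*<y_1<2\pi$. Let
$\Gamma_+$ run horizontally from $+\infty+iy_*$ to $x_1+iy_*$, and then vertically
through $u_1$ to $x_1+i\infty$. In the strip $\pi\leq y\leq y_*$ we have
$\cos y\leq\cos y_*<0$, so the integrand of \eqn{Z} decays rapidly there as
$x\to+\infty$. The imaginary axis can thus be deformed into the sum of $\Gamma$,
$\Gamma_+$ and the mirror image of $\Gamma_+$.

The maximum of $\re S_b$ on $\Gamma_+$ is attained only at $u_1$. Indeed, on the
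horizontal part
\begin{equation}
 \partial_x\re S_b=-e^{-p}\big(pe^p+be^b|\cos y_*|\big)<0\;,
\end{equation}
because $be^b|\cos y_*|>1/e$. On the vertical part we have $be^{x_1}=-1/\sinc y_1$,
and so
\begin{equation}
 \partial_y\re S_b=-y\Big(1-\frac{\sinc y}{\sinc y_1}\Big)\;.
\end{equation}
This is positive on $[y_*,y_1)$ and negative on $(y_1,2\pi]$, with a simple zero at
$y_1$. For $y\geq2\pi$, $\re S_b$ lies at least $(y^2-4\pi^2)/2$ below its value at
$y=2\pi$. Since $S_b''(u_1)=1+b-u_1$, Laplace's method gives
\begin{equation}
 Z-Z_\Gamma=2\re\big[I(b,\hbar)(1+\Ord(\hbar))\big]\;,\qquad
 I(b,\hbar)=\frac{e^{-A(b)/\hbar}}{\sqrt{1+b-u_1(b)}}\;,
\label{Zjump}
\end{equation}
uniformly for real $b$ near $\beta$.

Next we transfer this difference to $f$. Let $\ell^0$ and $\ell^1$ both be equal to
$\ell_0+\Ord(\ep)$ on $|\theta|<3\delta$, where $\ep$ may be complex. Let $\theta_t$
be the critical point of $\sigma+\ep[(1-t)\ell^0+t\ell^1]$. Differentiating the
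critical value with respect to $t$ gives
\begin{equation}
 f[\ell^1]-f[\ell^0]=\int_0^1(\ell^1-\ell^0)(\theta_t)\,dt\;,\qquad
 \theta_t=\frac{\beta\ep}{2(1+\beta)}+\Ord(\ep^2)\;,
\label{compare}
\end{equation}
where we used $\theta_t=-\ep\ell_0'(0)/\sigma''(0)+\Ord(\ep^2)$. Furthermore,
$A'(b)=-(e^{u_1}-1-u_1)=u_1(1+b)/b$, so that $dA/d\theta=u_1$. At $b=b(\theta_t)$
and for $v_-\leq v\leq v_+$, it follows that
\begin{equation}
 \sqrt{1+b}\;I(b,\beta\ep/v)
 =\frac{e^{-v(\Lambda/\ep+\omega/2)}}{\sqrt{1-\omega}}\,(1+\Ord(\ep))\;.
\label{shift}
\end{equation}

We apply this with $\ell^1=\ell$ and $\ell^0=\Sum\tilde\ell$. Both are real on the
real axis, so $\theta_t$ is real and \eqn{Zjump} is available. Because $Z$ and
$Z_\Gamma$ are both $(1+b)^{-1/2}+\Ord(\ep)$, we have
\begin{equation}
 \log Z-\log Z_\Gamma=\sqrt{1+b}\,(Z-Z_\Gamma)(1+\Ord(\ep))\;.
\label{logs}
\end{equation}
Finally, $\log G=Mf[\ell]+\Ord(1)$ by \eqn{saddle}, and
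$f[\Sum\tilde\ell]=\Sum\tilde f$ by \eqn{commute}. Summing over the bins gives
\eqn{miss}, and proves Result 2(b).

\subsection{Large orders and $\bs{\beta=\beta_*}$}
Let the bins be equal and let $\beta>0$ be arbitrary. In Appendix A we show the
following. There are a square root $\tau_1$ of $2A(\beta)$ and an $R>|\tau_1|$ such
that $u(\tau)$ continues holomorphically to the disc $|\tau|\leq R$, cut radially
outward from $\tau_1$ and from $-\bar\tau_1$. Near $\tau_1$, it is a holomorphic
function of $(1-\tau^2/\tau_1^2)^{1/2}$, with
\begin{equation}
 u(\tau)=u_1-\frac{\tau_1}{\sqrt{1+b-u_1}}\Big(1-\frac{\tau^2}{\tau_1^2}\Big)^{1/2}+\ldots\;.
\label{branch}
\end{equation}
The behavior at $-\bar\tau_1$ follows from $u(-\bar\tau)=\overline{u(\tau)}$. This
description persists for complex $b$ near $\beta$, with branch points that depend
holomorphically on $b$.

Choose finitely many directions $\varphi_j$, in cyclic order modulo $2\pi$. We take
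them symmetric under $\varphi\mapsto-\varphi$ and different from $\pm\arg\Lambda$,
and we let them separate $\arg\Lambda$ from $-\arg\Lambda$ if these differ. The
largest gap $\alpha$ between them is taken so small that $R^2\cos\alpha>|\tau_1|^2$.
For $|\arg\hbar-\varphi_j|\leq\alpha$, define
\begin{equation}
 Z^{(j)}(b,\hbar)=\frac1{\sqrt{2\pi\hbar}}
 \int_{-Re^{i\varphi_j/2}}^{Re^{i\varphi_j/2}}e^{-\tau^2/2\hbar}q(\tau)\,d\tau\;,
\end{equation}
where $\arg\sqrt\hbar$ is close to $\varphi_j/2$. This is unchanged if $\varphi_j$
is increased by $2\pi$. Each $Z^{(j)}$ has the asymptotic expansion $\tilde Z$,
uniformly for $b$ near $\beta$. After decreasing $\delta$, which does not affect
$\tilde f$, we obtain functions
\begin{equation}
 f^{(j)}(\ep)=f\big[\log Z^{(j)}(b(\theta),\beta\ep)\big]\;.
\end{equation}
They are bounded and holomorphic in overlapping sectors around $\ep=0$, and all of
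them have the expansion $\tilde f$.

In each gap $(\varphi_j,\varphi_{j+1})$ we choose a ray $L_j$, with direction
$\pm\arg\Lambda$ if that lies in the gap. By Cauchy's theorem, $Z^{(j+1)}-Z^{(j)}$
consists of integrals over arcs of $|\tau|=R$, and of integrals around any cuts
between the two diameters. For $\hbar$ on $L_j$, the arcs contribute
$\Ord(e^{-R'/|\hbar|})$ with $R'>|A(\beta)|$.

Around the cut at $\tau_1$, we use the variable $\xi$ with $\xi^2=\tau^2-\tau_1^2$,
where $\xi/\tau_1>0$ on the counterclockwise side. By \eqn{branch},
$u=u_1+i\xi/\sqrt{1+b-u_1}+\Ord(\xi^2)$. The Gaussian integral over $\xi$ then
gives $I(b,\hbar)(1+\Ord(\hbar))$. By Eqs.~(\ref{compare}) and (\ref{shift}), and
the analog of \eqn{logs}, this cut contributes
\begin{equation}
 Ke^{-\Lambda/\ep}(1+\Ord(\ep))
\end{equation}
to $f^{(j+1)}-f^{(j)}$ on the ray $\arg\ep=\arg\Lambda$. By reflection, the other
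cut contributes $-\bar Ke^{-\bar\Lambda/\ep}(1+\Ord(\ep))$ on the ray
$\arg\ep=-\arg\Lambda$. For $\beta=\beta_*$ these rays coincide and the two terms
are added. All remaining contributions are $\Ord(e^{-R'/\beta|\ep|})$.

Now apply Cauchy's formula to the sectors between the rays, cut off at a small
radius $r$, and add the results. Expanding the Cauchy kernel gives the dispersion
relation
\begin{equation}
 f_k=\frac1{2\pi i}\sum_j\int_{L_j,\;|\ep|<r}
 \big(f^{(j+1)}-f^{(j)}\big)\,\frac{d\ep}{\ep^{k+1}}+\Ord(r^{-k})\;,
\end{equation}
with the rays oriented outward. Along the full ray through $\Lambda$, the integral
of $e^{-\Lambda/\ep}\ep^{-k-1}$ is $(k-1)!\,\Lambda^{-k}$. Therefore
\begin{equation}
 f_k=\frac{(k-1)!}{2\pi i}\big(K\Lambda^{-k}-\bar K\bar\Lambda^{-k}\big)
 +\Ord\big((k-2)!\,|\Lambda|^{-k}\big)\;,
\end{equation}
which is \eqn{large}.

If $\beta\neq\beta_*$, then $\Lambda$ is not real, so the bracket in \eqn{large}
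does not tend to zero. If $\beta=\beta_*$, then $u_1=1+\beta_*+iy_*$, and
\begin{equation}
 \Lambda=\frac{(1+\beta_*)^2+y_*^2}{2\beta_*}>0\;,\qquad
 \arg K=\frac\pi4-\frac{y_*}{2(1+\beta_*)}\;.
\end{equation}
The bounds $4.4<y_*<4.6$ and $0.7<\beta_*<0.8$ give $-0.6<\arg K<-0.4$, so that
$\im K<0$. In both cases the Borel transform has radius of convergence $|\Lambda|$,
and the series diverges. In the second case $B_f(s)\to-\infty$ as
$s\uparrow\Lambda$, so there is a singularity on the positive axis. This proves
Result 3.

\section{Conclusions}
We have determined when the loop expansion of the Lego discrepancy sums to the
generating function, for real $z<0$, bins of comparable size and small $M/N$.
For $z_*<z<0$, the Borel sums of the diagrams give $G(z)$ up to an error that is
exponentially small in $N$. At $z_*$, the path of steepest descent of the one-bin
integral meets a pair of complex instantons. Beyond this point their contribution
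(\ref{miss}) is present in $G$ and absent from the Borel sum. For equal bins, they
also govern the large orders on both sides of $z_*$, according to \eqn{large}.

For a general bounded two-point function, $\sup_x\twoB(x,x)$ takes over the role
of the number of bins, and the resummation is exact for $-1/(2e\kappa)<z<0$. We
have not determined the best constant in this general statement, and we have not
treated non-real $z$.

\section*{Appendix A}
We determine the critical points of $S_b$ for $b>0$, and the continuation of the
function $u(\tau)$ of \eqn{utau}.

\paragraph{Critical points.}
The only real critical point is $0$, since $S_b'$ increases on the real axis. For
$u=x+iy$ with $y>0$ and $p=b-x$, the equation $S_b'(u)=0$ reads
$be^x\sin y=-y$ and $be^x\cos y=p$. Equivalently,
\begin{equation}
 p=-y\cot y\;,\qquad be^b=H(y)\;,\qquad H(y)=-\frac{y\,e^{-y\cot y}}{\sin y}\;.
\end{equation}
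This requires $(2m-1)\pi<y<2m\pi$ for some $m\geq1$. On each of these intervals
$H$ increases from $0$ to $\infty$, because $yH'/H=(1+p)^2+y^2$. So there is one
critical point $u_m=b-p_m+iy_m$ for each $m$, together with its conjugate. All are
simple, since $S_b''(u_m)=1+p_m-iy_m$.

The function $-y\cot y$ increases on $(\pi,2\pi)$ and equals $-1$ at $y_*$, where
$H(y_*)=\beta_*e^{\beta_*}$. Hence $b-\beta_*$, $y_1-y_*$ and $1+p_1$ have the same
sign. For $A_m=-S_b(u_m)$ we find
\begin{equation}
 2A_m=u_m(2+2b-u_m)=(1+b)^2-(1+p_m-iy_m)^2\;.
\label{Am}
\end{equation}
Furthermore, $(p_m^2+y_m^2)e^{2p_m}=b^2e^{2b}$. This implies $p_m<b$. It also
implies that $p_m$ decreases with $m$, since $(p^2+y^2)e^{2p}$ increases in both
variables for $y>\half$. By \eqn{Am}, $\im A_1=y_1(1+p_1)$ vanishes only for
$b=\beta_*$, and $\re A_1>0$ for $b\geq\beta_*$.

With $\varrho(p)=b^2e^{2(b-p)}$, \eqn{Am} gives
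\begin{equation}
 4|A_m|^2=\big[\varrho(p)+b^2-2bp\big]\big[\varrho(p)+(2+b)^2+2(2+b)p\big]
 \qquad\textrm{at }p=p_m\;.
\end{equation}
For $p\leq p_1$ we have $\varrho(p)>\max(\pi^2,b^2)>2+b$, so both factors are
decreasing functions of $p$ there. It follows that $0<|A_1|<|A_2|<\ldots$.

\paragraph{Continuation.}
We have $S_b-S_b'=\half u^2-(1+b)u$. So $|S_b'|$ is large wherever $S_b$ is bounded
and $|u|$ is large. Since $u'=-\tau/S_b'(u)$, the function $u(\tau)$ stays bounded
along paths of bounded length, locally uniformly in $b$. It can therefore be
continued until it reaches a critical point. Let $\tau_1(b)$ be the continuous
square root of $2A_1(b)$ that is positive at $b=\beta_*$. By continuation along
rays, $u(\tau)$ is holomorphic in the disc $|\tau|<|\tau_1|$.

The critical points are simple. On bounded sets, $|S_b'(u)|^2$ is therefore at least
a constant times the distance from $S_b(u)$ to the set of critical values. Near
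the boundary of the disc this gives $|u'(\tau)|\leq C(|\tau_1|-|\tau|)^{-1/2}$. Hence
$u$ extends to the closed disc, continuously in $\tau$ and $b$ together.

The values $u(\pm\tau_1)$ are roots of $S_b(u)=S_b(u_1)$, and $u_1$ is an isolated
root, locally uniformly in $b$. Each of the conditions $u(\tau_1)=u_1$ and
$u(-\tau_1)=u_1$ thus defines an open and closed set of $b\in(0,\infty)$. We decide
them at $b=\beta_*$. There, the solution $p>-1$ of \eqn{curve} exists for
$|y|<y_*$. It contains no critical point other than $0$, and it ends at
$u_1=1+\beta_*+iy_*$ and at $\bar u_1$. So $u(\tau_1)=u_1$ and
$u(-\tau_1)=\bar u_1\neq u_1$. We conclude that
\begin{equation}
 u(\tau_1)=u_1\;,\qquad u(-\tau_1)\neq u_1\qquad\textrm{for all }b>0\;.
\end{equation}
A singularity on the circle $|\tau|=|\tau_1|$ requires $u=u_1$ or $u=\bar u_1$.
Because $u(-\bar\tau)=\overline{u(\tau)}$, the only ones are $\tau_1$ and
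$-\bar\tau_1$.

Near $u_1$, there is a holomorphic coordinate $\sqrt{1+b-u_1}\,(u-u_1)+\ldots$ whose
square is $2(S_b(u)-S_b(u_1))=\tau_1^2-\tau^2$. This gives \eqn{branch} up to the
sign. The sign is constant in $b$ by continuity, since $\im(1+b-u_1)<0$ for all $b$.
At $b=\beta_*$ we have $1+b-u_1=-iy_*$, so \eqn{branch} says that $u-u_1$ has the
direction $-e^{i\pi/4}$ as $\tau\uparrow\tau_1$. This is the correct sign, because
the curve reaches $u_1$ from below.

Finally, this coordinate depends holomorphically on $b$, and at all other points
of the closed disc the implicit function theorem applies. By compactness, the
continuation extends to a slightly larger cut disc, and to complex $b$ near any
given $\beta>0$.

\begin{thebibliography}{99}
\bibitem{hak1} A.~van Hameren and R.~Kleiss, {\em Quantum field theory for
discrepancies}, Nucl.\ Phys.\ B529 (1998) 737.
\bibitem{hak3} A.~van Hameren, R.~Kleiss and C.G.~Papadopoulos, {\em Quantum field
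theory for discrepancies II: $1/N$ corrections using fermions}, Nucl.\ Phys.\ B558
(1999) 604.
\bibitem{lego} A.~van Hameren and R.~Kleiss, {\em Scaling limits for the Lego
discrepancy}, hep-ph/9904343.
\bibitem{holst} L.~Holst, {\em Asymptotic normality and efficiency for certain
goodness-of-fit tests}, Biometrika 59 (1972) 137.
\bibitem{rw} G.A.~Rempa{\l}a and J.~Weso{\l}owski, {\em Double asymptotics for the
chi-square statistic}, arXiv:1609.03060.
\bibitem{wright} E.M.~Wright, {\em The number of connected sparsely edged graphs II:
smooth graphs and blocks}, J.\ Graph Theory 2 (1978) 299.
\bibitem{fss} P.~Flajolet, B.~Salvy and G.~Schaeffer, {\em Airy phenomena and
analytic combinatorics of connected graphs}, Electron.\ J.\ Combin.\ 11 (2004) R34.
\bibitem{bk} D.C.~Brydges and T.~Kennedy, {\em Mayer expansions and the
Hamilton--Jacobi equation}, J.\ Stat.\ Phys.\ 48 (1987) 19.
\bibitem{ar} A.~Abdesselam and V.~Rivasseau, {\em Trees, forests and jungles: a
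botanical garden for cluster expansions}, hep-th/9409094.
\bibitem{riv} V.~Rivasseau, {\em Constructive matrix theory}, JHEP 09 (2007) 008.
\bibitem{fgpv} L.~Ferdinand, R.~Gurau, C.I.~Perez-Sanchez and F.~Vignes-Tourneret,
{\em Borel summability of the $1/N$ expansion in quartic $O(N)$-vector models},
arXiv:2209.09045.
\bibitem{costin} O.~Costin, {\em Asymptotics and Borel Summability} (CRC Press, 2009).
\bibitem{bw} C.M.~Bender and T.T.~Wu, {\em Anharmonic oscillator II: a study of
perturbation theory in large order}, Phys.\ Rev.\ D7 (1973) 1620.
\bibitem{bh} M.V.~Berry and C.J.~Howls, {\em Hyperasymptotics for integrals with
saddles}, Proc.\ R.\ Soc.\ Lond.\ A434 (1991) 657.
\bibitem{sokal} A.D.~Sokal, {\em An improvement of Watson's theorem on Borel
summability}, J.\ Math.\ Phys.\ 21 (1980) 261.
\end{thebibliography}

\end{document}
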